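\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ind}{\mathbf 1}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{\bf Minimax Treatment Recommendation with Feature Scores:\\ High Dimension and Weak Inverse Regression Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Genomic covariates can guide the choice of treatment once they are reduced to a few features. Chen, Wang, Song and Xie constructed such features by Sliced Inverse Regression (SIR). They bounded the loss in Value of the resulting rule for bounded covariates and conjectured an extension to Gaussian covariates. We find the minimax loss in Value for Gaussian covariates, jointly in the sample size $n$, the dimension $p$, the sparsity $s$ and the strength $\lambda\ge0$ of the inverse regression signal. With $k$ features per treatment, links of smoothness $\beta\ge1$, margin exponent $\alpha\le1$ and $m=s\log(ep/s)$, it is
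\[
\Big(\frac{(\log n)^{k/2-1}}{n}\Big)^{\frac{1+\alpha}{2+\alpha+k/\beta}}
+\min\Big\{\Big(\frac{m}{n\lambda^2}\Big)^{\frac{1+\alpha}{2}},\Big(\frac mn\Big)^{\frac{1+\alpha}{2+\alpha}}\Big\}
\]
up to logarithmic factors. There is a phase transition at $\lambda^2=(m/n)^{\alpha/(2+\alpha)}$. When the signal is polynomially above this level, the formula is exact up to constants. It is then attained in polynomial time by a version of SIR that pools features across treatments. Below this level we use a second rule, which needs no linearity, coverage or density condition.
\end{abstract}

\section{Introduction}

Clinical trials now often record far more genomic variables than they have patients. A rule that chooses a therapy from such data has to compress the variables first. It is then natural to ask how much treatment benefit is lost because the compression is learned from the same small trial, and how this loss depends on how visible the relevant features are.

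We use the formulation of \cite{QM}. A patient has covariates $X\in\R^p$, receives a treatment $A\in\{1,\dots,M\}$ and shows a response $Y$, with large values preferred. A rule $d$ maps covariates to treatments. Its Value $V(d)$ is the mean response when it is followed, and its regret is $V(d_0)-V(d)$, where $d_0$ is an optimal rule. Chen, Wang, Song and Xie \cite{CWSX} let the mean response under each treatment be an unknown function of $k$ linear projections, the Feature Scores. They estimated the projections by SIR \cite{Li} and the functions by local regression. Under a margin condition with exponent $\alpha$, their main theorem gives
\begin{equation}\label{old}
V(d_0)-V(d)=O_p\big(n^{-\frac{2(1+\alpha)}{(k+3)(2+\alpha)}}\big).
\end{equation}
It takes $p$ fixed, with a supplementary version for $p/n\to0$. It requires bounded covariates, feature densities bounded away from zero, and an inverse regression curve that covers the feature space. Their Remark 4 conjectures that the result extends to the Gaussian design.

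Three lines of work bear on this problem. The first treats decisions under index models, and the closest result is that of Ma and Cai \cite{MC}. For bandits with one index per arm they obtain, up to logarithms, an average regret $n^{-(1+\alpha)\beta/(2\beta+1)}+(p/n)^{(1+\alpha)/2}$, with matching lower bounds for a range of $(\alpha,\beta)$. They assume $p\ll n$, a monotone response with a signal of fixed strength, and an index density bounded below. Multi-index bandits with monotone links and bounded contexts are studied in \cite{Dey}. The second line treats classification without dimension reduction. The exponent $(1+\alpha)/(2+\alpha+k/\beta)$ appears in \cite{AT} under an entropy condition, and rates over classes of designs with tails are given in \cite{GKM,ZL,RCS}. The third line treats estimation of the SIR directions themselves, for which the squared error is of order $m/(n\lambda^2)$ in our notation \cite{LLHL,HTL}. To our knowledge, none of these results determines how the optimal regret depends on $\lambda$.

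The contributions of this article are 1) the minimax regret for Gaussian covariates over the whole range of signal strengths, allowing $p\gg n$; 2) a polynomial-time SIR rule that is optimal up to constants for strong signals; and 3) a rule that improves on (\ref{old}) for all bounded or sub-Gaussian designs, even when SIR has no signal. For example, take $k=1$, $\beta=2$, $\alpha=1$ and fix $p$ and $\lambda>0$. Then (\ref{old}) is $n^{-1/3}$, whereas the exact Gaussian rate is $(n\sqrt{\log n})^{-4/7}$.

Section 2 gives the model and the two rules. Section 3 states the rates, and Section 4 discusses what remains open. The proofs are in the Supplementary Materials, Section 5.

\section{Treatment recommendation through pooled Feature Scores}

We observe $n$ independent copies of $(X,A,Y)$, with $M\ge2$. The randomization probabilities $\pi(a|x)$ are known and are at least $1/S$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on the fixed parameters of the assumptions. They never depend on $n,p,s$ or $\lambda$.

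\subsection{Value function and margin condition}

Let $Q_0(x,a)=E(Y|X=x,A=a)$, so that $V(d)=EQ_0(X,d(X))$. The gap of treatment $a$ is $g_a(x)=\max_bQ_0(x,b)-Q_0(x,a)$, and
\[
V(d_0)-V(d)=E\,g_{d(X)}(X).
\]
Up to a factor $M$ in the constant, the following is the margin condition of \cite{QM,CWSX}. It allows ties between treatments.
\begin{enumerate}
\item[(A.1)] $P(0<g_a(X)\le t)\le C_0t^\alpha$ for all $a$ and all $t>0$, where $\alpha>0$.
\end{enumerate}

\subsection{The conditional mean model and the SIR signal}

Fix $\beta\ge1$ and put $\nu=\lceil\beta\rceil-1$. Let $\mathcal H(\beta,L)$ consist of the $L$-Lipschitz functions $\eta$ on $\R^k$ with $|\eta(0)|\le L$ whose partial derivatives of orders $1,\dots,\nu$ are bounded by $L$, and whose partial derivatives of order $\nu$ are $(\beta-\nu)$-H\"older with constant $L$. These functions may be unbounded.
\begin{enumerate}
\item[(A.2)] $Q_0(x,a)=\eta_a(B_ax)$, where $\eta_a\in\mathcal H(\beta,L)$ and $B_a\in\R^{k\times p}$ has at most $s$ nonzero columns, $k<s\le p$. Also, $\mathrm{Var}(Y|X,A)\le\sigma^2$.
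\item[(A.3)] $X\sim N(0,\Sigma)$, where $\Sigma$ is unknown with eigenvalues in $[1/K,K]$. The features are normalized by $B_a\Sigma B_a^\top=I_k$.
\end{enumerate}
The choice $s=p$ imposes no sparsity. Throughout, $m=s\log(ep/s)$.

Fix a partition of $\R$ into $H\ge k+1$ intervals with nonempty interiors, called slices. Let $Z\in\{0,1\}^H$ indicate the slice containing $Y$.
\begin{enumerate}
\item[(A.4)] The law of $Y$ given $X$ and $A=a$ depends on $X$ only through $B_aX$. The $H\times k$ matrix $\Gamma_a=E\big[E(Z|X,A=a)(B_aX)^\top\big]$ has $k$th singular value at least $\lambda\ge0$.
\end{enumerate}
When the slice probabilities are bounded below, the square of this singular value is of the order of the $k$th SIR eigenvalue. The case $\lambda=0$ imposes no coverage condition.

The next lemma replaces the mean squared error bound used in \cite{QM,CWSX}. An error of size $b$ in the directions produces errors of size $b\sqrt{\log(1/b)}$ on a set of probability $b^\alpha$, and the patients with small gaps might all lie in that set. The lemma avoids this logarithmic loss when one subspace approximates the directions of all treatments at once.

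\begin{lemma}\label{pool}
Assume (A.1)--(A.3) with $\Sigma=I$. Let $\Pi$ be an orthogonal projection with $\|B_a(I-\Pi)\|\le b$ for all $a$, where $b>0$. Put $W=\Pi X$, and let $\mu_a(W)$ be the smallest conditional median of $g_a(X)$ given $W$. Then
\begin{enumerate}
\item[(i)] $|\mu_a(W)-g_a(W)|\lesssim b$;
\item[(ii)] $P(0<\mu_a(W)\le t)\lesssim t^\alpha$ for $t\ge b$;
\item[(iii)] every rule $d$ that depends only on $W$ has $V(d_0)-V(d)\lesssim b^{1+\alpha}+E\mu_{d(W)}(W)$.
\end{enumerate}
\end{lemma}

\subsection{The algorithm for strong signals}

The rule $\hat d$ is computed as follows. A prediction that is undefined, because a matrix is singular or a constraint is infeasible, is set to zero.

\begin{enumerate}
\item[0.] \emph{Preprocessing.} Keep patient $j$ with probability $1/\{S\pi(A_j|X_j)\}$. Divide the retained patients of each treatment group into $2k+3$ equal parts, discarding any remainder.

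\item[1.] \emph{Candidate features.} For each treatment $a$ and slice $h$, let $\hat\Sigma$ and $\hat b$ be the averages of $XX^\top$ and $Z_hX$ over the first part of group $a$. Starting from $\gamma=0$, repeat $n$ times the update
\[
\gamma\leftarrow\mathrm{HT}\big(\gamma-(\hat\Sigma\gamma-\hat b)/(2K)\big).
\]
Here HT keeps the $s'=\min\{p,\lceil(64K^4+1)s\rceil\}$ entries of largest absolute value and sets the others to zero. Call the result $\hat\gamma_{a,h}$.

\item[2.] \emph{Pooling and SIR.} Let $W$ be a basis of the span of all $MH$ features $\hat\gamma_{a,h}^\top X$. For each $a$, let $\hat\Sigma_W$ and $\hat C$ be the averages of $WW^\top$ and $ZW^\top$ over the second part of group $a$. Let the rows of $\hat R$ be the top $k$ right singular vectors of $\hat C\hat\Sigma_W^{-1/2}$. The Feature Score for treatment $a$ is $\hat R\hat\Sigma_W^{-1/2}W$.

\item[3.] \emph{Prediction.} Let a new patient $x$ have Feature Score $u$ for treatment $a$. On each of the other $2k+1$ parts of group $a$, with Feature Scores $u_j$, compute $\sum_jw_jY_j$. The weights minimize
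\begin{equation}\label{weights}
\sum_j|w_j|\,|u_j-u|^\beta+\Big(\sum_jw_j^2\Big)^{1/2}
\end{equation}
subject to $\sum_jw_jq(u_j)=q(u)$ for all polynomials $q$ of degree at most $\nu$. Let $\hat Q(x,a)$ be the median of these $2k+1$ predictions. Recommend $\hat d(x)\in\arg\max_a\hat Q(x,a)$.
\end{enumerate}

The rule does not use $\alpha,\lambda,L$ or $\sigma$. It runs in polynomial time, since (\ref{weights}) is convex and a solution within a factor of two suffices. Step 1 combines the regression view of sparse SIR \cite{LZL} with iterative hard thresholding at an enlarged sparsity level \cite{JTK}. The weights follow the idea of \cite{SY}. The pooling in Step 2 is what makes Lemma \ref{pool} applicable.

\subsection{The algorithm for weak signals}

The second rule needs only the following consequence of (A.3).
\begin{enumerate}
\item[(A.3$'$)] $\|EXX^\top\|\le K'$, and for all $a$, $\|B_a\|\le K'$ and $E\exp(|B_aX|^2/K')\le2$.
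\end{enumerate}
Put $R=C\sqrt{\log n}$ with $C$ large. If the variables $|B_aX|$ have a known bound, $R\ge1$ may be that bound instead. Set
\begin{equation}\label{tau}
\tau=\Big(\frac{R^k}{n}\Big)^{\frac1{2+\alpha+k/\beta}}+\Big(\frac{m+s\log n}{n}\Big)^{\frac1{2+\alpha}}.
\end{equation}
Let $[u]$ be the point of $[-R,R]^k$ nearest to $u$. Let $\mathcal F$ be the finite set of functions $x\mapsto\eta([Bx])$ obtained as follows. The link $\eta$ ranges over a minimal $\tau$-net of $\mathcal H(\beta,L)$ in the supremum norm on $[-R,R]^k$. The matrix $B$ ranges over a minimal $n^{-1/2}$-net of the matrices with at most $s$ nonzero columns and norm at most $K'$.

Divide the whole sample into $J$ equal blocks, where $J$ is the smallest odd integer above $8\log(n|\mathcal F|)$. For $f,f'\in\mathcal F$ define
\[
\psi_{f,f'}=\mathrm{sign}(f-f')\min\{1,(|f-f'|-2\tau)_+\}.
\]
Let $\mathcal M_a(f,f')$ be the median of the $J$ block averages of
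\[
\ind\{A=a\}\,\psi_{f,f'}(X)\,\big(Y-\tfrac12\{f(X)+f'(X)\}\big).
\]
Choose $\tilde f_a\in\mathcal F$ to maximize $\min_{f'}\mathcal M_a(f,f')$ over $f$, and recommend $\tilde d(x)\in\arg\max_a\tilde f_a(x)$. If $J>n$, use any rule.

This is estimation by pairwise tests \cite{Birge} in median-of-means form \cite{LM,LL}. The use of a supremum norm net under a margin condition comes from \cite{AT}. The threshold $2\tau$ makes the tests ignore the approximation error of the net.

\section{Convergence rate and optimality}

Define
\[
t_n=\Big(\frac{(\log n)^{k/2-1}}{n}\Big)^{\frac1{2+\alpha+k/\beta}},\qquad
\rho_n=t_n^{1+\alpha}+\min\Big\{\Big(\frac m{n\lambda^2}\Big)^{\frac12},\Big(\frac mn\Big)^{\frac1{2+\alpha}}\Big\}^{1+\alpha}.
\]
Let $\mathcal R_n=\inf_d\sup E\{V(d_0)-V(d)\}$. The infimum is over all data-dependent rules, possibly randomized. The supremum is over all distributions satisfying (A.1)--(A.4). Put $\lambda_0=E(N\tanh N)/(4k)$, where $N\sim N(0,1)$.

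\begin{theorem}\label{main}
Let $0<\alpha\le1$ and $\beta\ge1$, and let $C_0,L,\sigma$ exceed constants that depend only on $\alpha,\beta,k$ and the slices. Suppose that $0\le\lambda\le\lambda_0$ and that $n/m$ exceeds a sufficiently large constant.
\begin{enumerate}
\item[(a)] In all cases, $\ \rho_n(\log n)^{1-\beta}\lesssim\mathcal R_n\lesssim\rho_n(\log n)^{2/3}$.
\item[(b)] If $(\lambda/\lambda_0)^2\ge(m/n)^\kappa$ for a fixed $\kappa\in[0,\alpha/(2+\alpha))$, then
\[
\mathcal R_n\asymp t_n^{1+\alpha}+\Big(\frac m{n\lambda^2}\Big)^{\frac{1+\alpha}2},
\]
and $\hat d$ attains this rate.
\item[(c)] If $(\lambda/\lambda_0)^2\le(m/n)^\kappa$ for a fixed $\kappa>\alpha/(2+\alpha)$, then $\mathcal R_n\gtrsim\rho_n$. If also $p\ge sn^\epsilon$ and $m\ge n^{\epsilon+k/((2+\alpha)\beta+k)}$ for a fixed $\epsilon>0$, then
\[
\mathcal R_n\asymp(m/n)^{\frac{1+\alpha}{2+\alpha}},
\]
and $\tilde d$ attains this rate.
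\end{enumerate}
The constants in (b) and (c) may depend on $\kappa$ and $\epsilon$.
\end{theorem}

The upper bounds come from the next two results, which hold for all values of $C_0,L,\sigma$ and all $n\ge2$.

\begin{theorem}\label{strong}
Assume (A.1)--(A.4) with $\alpha\le1$ and $\lambda>0$. Then
\[
E\{V(d_0)-V(\hat d)\}\lesssim t_n^{1+\alpha}+\Big(\frac{m+\log^2n}{n\lambda^2}\Big)^{\frac{1+\alpha}2}.
\]
\end{theorem}

\begin{theorem}\label{weak}
Assume (A.1), (A.2) and (A.3$'$), with any $\alpha>0$. Then $E\{V(d_0)-V(\tilde d)\}\lesssim\tau^{1+\alpha}$, with $\tau$ given by (\ref{tau}).
\end{theorem}

\begin{remark}
For all $\alpha>0$ and $\beta,k\ge1$,
\[
\frac{1+\alpha}{2+\alpha+k/\beta}>\frac{2(1+\alpha)}{(k+3)(2+\alpha)}.
\]
Thus, for fixed $p$, Theorem \ref{weak} improves (\ref{old}) by a power of $n$ for bounded and for Gaussian covariates, even when the links are only Lipschitz. Theorem \ref{strong} does so for Gaussian covariates with a SIR rule. The rate conjectured in \cite{CWSX} is therefore attainable and is not optimal. These statements concern the rules of Section 2; we do not analyze the fixed-bandwidth smoother of \cite{CWSX}.
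\end{remark}

\begin{remark}
SIR estimates the directions consistently as soon as $\lambda^2\gg m/n$. Up to logarithms, however, its signal lowers the minimax regret only above the much higher level $\lambda^2=(m/n)^{\alpha/(2+\alpha)}$. The lower bound shows why. A regret of order $t^{1+\alpha}$ can come from errors of size $t$ on a subgroup of probability $t^\alpha$. That subgroup carries information of order $nt^{2+\alpha}$ about the directions, while the slices carry $nt^2\lambda^2$. The larger of the two must reach $m$.
\end{remark}

\begin{remark}
The restriction $\alpha\le1$ excludes no Gaussian problem in which individualization helps. The gap $g_a$ is Lipschitz. If $0<P(g_a(X)=0)<1$, inequality (\ref{iso}) below gives $\liminf_{t\to0}P(0<g_a(X)\le t)/t>0$. So under (A.1) with $\alpha>1$, a single treatment is optimal for almost every patient.
\end{remark}

\section{Discussion}

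The regret of a Feature Score rule has two sources. One is the estimation of the links, which is hardest for patients with rare scores. The other is the estimation of the directions, for which SIR is optimal when its signal is strong. Pooling the candidate features across treatments gives this optimality without a logarithmic loss.

Some questions remain. Our bounds differ by logarithmic factors near the transition, and for weak signals outside the conditions of Theorem \ref{main}(c). The rule $\tilde d$ uses $\alpha$ and searches an exponentially large set, and we do not know when its rate is attainable in polynomial time. Both rules take $k$, $s$ and $\beta$ as given.

\section{Supplementary Materials}

Under (A.2) and (A.3$'$), $g_a(x)\lesssim1+\sum_b|B_bx|$, so all moments of $g_a(X)$ are bounded. In particular every rule has bounded regret. In the upper bounds we may therefore assume that $n$ is large and that the claimed rate is small, and we may ignore training samples of total probability $O(1/n)$.

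\subsection{Proof of Lemma \ref{pool}}

Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality \cite{Borell} states that an $l$-Lipschitz function $g$ of a standard Gaussian vector satisfies
\begin{equation}\label{iso}
P(g\le t)\ge\Phi(z)\quad\Longrightarrow\quad P(g\le t+lx)\ge\Phi(z+x),\qquad x\ge0.
\end{equation}
Given $W$, the variable $g=g_a(X)$ is an $l$-Lipschitz function of $(I-\Pi)X$ with $l=2Lb$. Write $\mu=\mu_a(W)$.

(i) We have $E(|g-g_a(W)|\mid W)\le2L\sum_{a'}E|B_{a'}(I-\Pi)X|\lesssim b$. The absolute value of a median is at most twice the absolute first moment.

(ii) By (\ref{iso}), $P(\mu\le g\le\mu+l\mid W)\ge\Phi(1)-\frac12>\frac13$. Hence $P(0<\mu\le t)\le3P(0<g\le t+l)\lesssim t^\alpha$ for $t\ge b$.

(iii) If $\mu>0$, then (\ref{iso}) gives $E(g|W)\le\mu+l\lesssim\mu+b\ind\{0<\mu\le b\}$. If $\mu=0$, then $P(g>0|W)\le\frac12$. Since $1-\Phi(z+1)\le\frac12\{1-\Phi(z)\}$ for $z\ge0$, (\ref{iso}) gives $P(g>(j+1)l\mid W)\le\frac12P(g>jl\mid W)$ for all $j\ge0$. In this case,
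\[
E(g|W)\le2l\,P(g>0|W)\le4l\,P(0<g\le l\mid W).
\]
Multiply these bounds by $\ind\{d(W)=a\}$, take expectations, sum over $a$, and use (ii) and (A.1). \qed

\subsection{Proof of Theorem \ref{strong}}

Put $\delta=\{(m+\log^2n)/(n\lambda^2)\}^{1/2}$, which we may assume is below a small constant. Since $\lambda\le\|\Gamma_a\|\le1$, the ratio $(m+\log n)/n$ is then small too.

Given $X$, a patient is retained in group $a$ with probability $1/S$. We condition on the indices retained in each group. The parts are then independent samples with $X\sim N(0,\Sigma)$. Each has size of order $n$, except with exponentially small probability.

\medskip\noindent\emph{Step 1: the pooled space.}
Fix $a$ and $h$, and let $\gamma^*=\Sigma^{-1}E(Z_hX)$, computed in the retained group $a$. Since $E(X|B_aX)=\Sigma B_a^\top B_aX$, the vector $\gamma^*$ is the $h$th row of $\Gamma_aB_a$. It is $s$-sparse and has bounded norm.

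For unit $v$, the variables $(v^\top X)^2$ and $(Z_h-X^\top\gamma^*)v^\top X$ have bounded sub-exponential norms, and the second has mean zero. Apply Bernstein's inequality on $1/4$-nets of the unit spheres of all coordinate sets $I$ with $|I|\le3s'$. These nets have $e^{O(m)}$ points in total. With probability at least $1-1/n$, for all such $I$, the eigenvalues of $\hat\Sigma_{II}$ lie in $[1/(2K),2K]$ and $|(\hat b-\hat\Sigma\gamma^*)_I|\lesssim\lambda\delta$.

Consider one update $\gamma^+=\mathrm{HT}(z)$. Let $I_1$ be the retained coordinates and $I_0$ the support of $\gamma^*$. If $s'<p$, every entry of $z$ in $I_0\setminus I_1$ is no larger in absolute value than every entry in $I_1\setminus I_0$. So
\[
|z_{I_0\setminus I_1}|\le\sqrt{s/(s'-s)}\,|z_{I_1\setminus I_0}|\le|(z-\gamma^*)_{I_1}|/(8K^2).
\]
If $s'=p$, the left side is zero. Moreover,
\[
\gamma^+-\gamma^*=(z-\gamma^*)_{I_0\cup I_1}-z_{I_0\setminus I_1},\qquad
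z-\gamma^*=\gamma-\gamma^*-\frac{\hat\Sigma(\gamma-\gamma^*)}{2K}+\frac{\hat b-\hat\Sigma\gamma^*}{2K}.
\]
Restricting to the union of $I_0$, $I_1$ and the support of $\gamma$, we obtain
\[
|\gamma^+-\gamma^*|\le\Big(1+\frac1{8K^2}\Big)\Big(1-\frac1{4K^2}\Big)|\gamma-\gamma^*|+C\lambda\delta.
\]
The factor is at most $1-1/(8K^2)$, so $|\hat\gamma_{a,h}-\gamma^*|\lesssim\lambda\delta$.

Sparsity is not used again. We condition on the first parts and change coordinates so that $\Sigma=I$. Let $\Pi$ project onto the span of all the $\hat\gamma_{a,h}$. Then $\|\Gamma_aB_a(I-\Pi)\|\lesssim\lambda\delta$, and (A.4) gives
\begin{equation}\label{close}
\|B_a(I-\Pi)\|\lesssim\delta\qquad\text{for all }a.
\end{equation}

\medskip\noindent\emph{Step 2: the Feature Scores.}
We drop the index $a$. Let $\hat G$ contain the top $k$ left singular vectors of $\hat C\hat\Sigma_W^{-1/2}$, and let $\hat D$ be the diagonal matrix of the corresponding singular values. The Feature Score equals $\hat D^{-1}\hat G^\top\hat C\hat\Sigma_W^{-1}W$. This does not depend on the basis $W$, so we identify $W$ with $\Pi X$, a standard Gaussian vector of dimension at most $MH$.

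By Bernstein's inequality, with probability at least $1-1/n$, $\hat\Sigma_W$ is within $\zeta=C\sqrt{\log n/n}$ of the identity, and both $\hat C\hat\Sigma_W^{-1/2}$ and $\hat C\hat\Sigma_W^{-1}$ are within $\zeta$ of $\Gamma B\Pi$. Note that $\zeta/\lambda\lesssim\delta/\sqrt{\log n}$.

By (\ref{close}), the $k$th singular value of $\Gamma B\Pi$ is at least $\lambda/2$. That of $\hat G^\top\Gamma B\Pi$ is then at least $\lambda/2-2\zeta\ge\lambda/4$, so $\|(\hat G^\top\Gamma)^{-1}\|\le4/\lambda$. Consequently $D=(\hat G^\top\Gamma)^{-1}\hat G^\top\hat C\hat\Sigma_W^{-1}\Pi$ satisfies $\|D-B\Pi\|\le4\zeta/\lambda$.

Put $\delta_1=\delta^2+\delta/\sqrt{\log n}$ and $\tilde B=(DD^\top)^{-1/2}D$. By (\ref{close}), $\|B\Pi B^\top-I\|\lesssim\delta^2$. Hence
\begin{equation}\label{tilde}
\tilde B\tilde B^\top=I,\qquad\tilde B=\tilde B\Pi,\qquad\|\tilde B-B\Pi\|+\|B\tilde B^\top-I\|\lesssim\delta_1.
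\end{equation}
The Feature Score is a linear image of $T=\tilde BX\sim N(0,I_k)$. The singular values of this linear map lie in $[1/2,2]$, because the score has covariance $\hat R\hat\Sigma_W^{-1}\hat R^\top$. We now condition on the second parts as well.

Write $BX=B\tilde B^\top T+\xi$. The vector $\xi$ is independent of $T$, and $E|\xi|^2\le E|(B-\tilde B)X|^2\lesssim\delta^2$. The regression function of $Y$ on $T$ is therefore
\[
\bar\eta(v)=E\eta(B\tilde B^\top v+\xi).
\]
It belongs to $\mathcal H(\beta,C)$, and $\mathrm{Var}(Y|T)\le C$. The Lipschitz property gives
\begin{equation}\label{approx}
|\bar\eta(T)-\eta(BW)|\lesssim\delta+|(B\tilde B^\top\tilde B-B\Pi)W|.
\end{equation}
By (\ref{tilde}), the matrix on the right has norm $O(\delta_1)$, and it has $k$ rows. By the Gaussian tail bound, the right side of (\ref{approx}) is at most $C\delta$ for all treatments, outside an event $\mathcal B$ determined by $W$ with $P(\mathcal B)\lesssim\delta^4+n^{-2}$.

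\medskip\noindent\emph{Step 3: smoothing.}
Let $\phi$ be the $N(0,I_k)$ density and $e(v)=\{n\phi(v)\}^{-\beta/(2\beta+k)}$. Fix $v=\tilde Bx$ with $e=e(v)\le1$, and let $h=e^{1/\beta}$. The ball of radius $h$ about $v$ contains a ball $\mathcal O$ of radius $h/2$ on which $\phi\gtrsim\phi(v)$. Indeed, move the center a distance $h/2$ toward the origin if $|v|\ge h/2$, and leave it at $v$ otherwise.

Choose points in the open unit ball at which interpolation by polynomials of degree at most $\nu$ is uniquely solvable. By continuity, they have small disjoint neighborhoods in the unit ball with the following property. For any choice of one point from each neighborhood, interpolation is uniquely solvable, and the Lagrange polynomials are bounded by a constant on the closed unit ball. Rescale these neighborhoods to cells in $\mathcal O$.

Each cell has probability at least $ch^k\phi(v)=c/(ne^2)$. By Chebyshev's inequality, with probability at least $1-Ce^2$, every cell contains at least $n_1=\lceil c'e^{-2}\rceil$ of the points $T_j$ of a given part. On this event, form $n_1$ disjoint interpolation sets and average their Lagrange weights at $v$. These weights are feasible and give (\ref{weights}) a value $O(h^\beta+n_1^{-1/2})=O(e)$. The chosen weights therefore also give it a value $O(e)$.

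Given the $T_j$, Taylor's theorem bounds the bias by a multiple of the first term of (\ref{weights}). The standard deviation is at most a multiple of the second term. So for $t\le1$, one prediction differs from $\bar\eta(v)$ by more than $t/4$ with probability $O(e^2/t^2)$. The median does so only if $k+1$ independent predictions do. Thus, for every $x$ and $t\le1$,
\begin{equation}\label{point}
P\big(|\hat Q(x,a)-\bar\eta(v)|>t/4\big)\lesssim\min\{1,e(v)/t\}^{2k+2}.
\end{equation}

Let $t_n\le t\le1$ and $y=1/(nt^{2+k/\beta})$, so that $1/n\le y\le n^{-c}$. The right side of (\ref{point}) equals $\min\{1,y/\phi(v)\}^q$ with $q=(2k+2)/(2+k/\beta)>1$. The chi-squared tail bound gives $P(\phi(T)\le z)\lesssim z\{\log(1/z)\}^{k/2-1}$ for $z\le1/2$. Summing over the levels $z=2^jy$ gives $E\min\{1,y/\phi(T)\}^q\lesssim y(\log n)^{k/2-1}$. Hence $\mathcal E=\max_a|\hat Q(X,a)-\bar\eta_a(\tilde B_aX)|$ satisfies
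\begin{equation}\label{tail}
P(\mathcal E>t/4)\lesssim t_n^\alpha(t_n/t)^{2+k/\beta},\qquad t_n\le t\le1.
\end{equation}

\medskip\noindent\emph{Step 4: the regret.}
The rule $\hat d$ depends on $X$ only through $W$. By (\ref{close}), Lemma \ref{pool} applies with $b=C\delta$, and it remains to bound the mean of $\mu=\mu_{\hat d(W)}(W)$. By part (i) of the lemma, all moments of $\mu$ are bounded.

Outside $\mathcal B$, part (i) and (\ref{approx}) give $\mu\le2\mathcal E+C\delta$. Let $t_*=C'(t_n+\delta)$ with $C'$ large; we may assume $t_*\le1$. Outside $\mathcal B$, the inequality $\mu>t\ge t_*$ implies $\mathcal E>t/4$. Therefore
\[
E\mu\le t_*P(0<\mu\le t_*)+E(\mu\ind_{\mathcal B})
+\sum_{t=2^jt_*\le1,\ j\ge0}2t\,P(\mathcal E>t/4)+E(\mu\ind\{\mathcal E>1/4\}).
\]
The first term is $O(t_*^{1+\alpha})$ by part (ii). The second is $O(\delta^2+1/n)$ by the Cauchy--Schwarz inequality. The sum is $O(t_n^{1+\alpha})$ by (\ref{tail}). By H\"older's inequality and (\ref{tail}), the last term is at most $CP(\mathcal E>1/4)^{(1+\alpha)/(2+\alpha)}\lesssim t_n^{1+\alpha}$. Since $\alpha\le1$, the theorem follows. \qed

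\subsection{Proof of Theorem \ref{weak}}

A bounded $\beta$-H\"older ball on the unit cube has supremum norm $\tau$-entropy $O(\tau^{-k/\beta})$ \cite{KT}. Cover $[-R,R]^k$ by unit cubes, and on each cube subtract the integer part of the value of $\eta$ at its center. These integers are bounded near the origin and differ by $O(1)$ between adjacent cubes, so there are $e^{O(R^k)}$ choices for them. Adding the entropy of the sparse matrices gives
\[
J\lesssim R^k\tau^{-k/\beta}+m+s\log n\lesssim n\tau^{2+\alpha}.
\]
We may assume that $\tau$ is small. Each block then has at least $c\tau^{-(2+\alpha)}$ observations.

Fix $a$. Let $f^*_a(x)=\eta^*([B^*x])$, where $\eta^*$ and $B^*$ are the net points nearest to $\eta_a$ and $B_a$. Then $|Q_0(\cdot,a)-f_a^*|\le\tau+\xi_a$, where
\[
\xi_a(x)=L|B_ax|\ind\{|B_ax|>R\}+L|(B_a-B^*)x|,\qquad E\xi_a(X)^2\lesssim1/n.
\]
Fix $f\in\mathcal F$. Write $\psi=\psi_{f_a^*,f}$, $\varepsilon=Y-Q_0(X,A)$ and $D(f)=E[\ind\{A=a\}\psi(X)^2]$. Wherever $\psi\ne0$, we have $|f_a^*-f|\ge2\tau+|\psi|$. So on $\{A=a\}$,
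\[
\psi\cdot\Big(Y-\frac{f_a^*+f}2\Big)\ge\psi\varepsilon-|\psi|(\tau+\xi_a)+|\psi|\Big(\tau+\frac{|\psi|}2\Big)
\ge\psi\varepsilon+\frac{\psi^2}4-\xi_a^2.
\]
The variable $\ind\{A=a\}(\psi\varepsilon+\psi^2/4)$ has mean $D(f)/4$ and variance $O(D(f))$. Apply Chebyshev's inequality to it and Markov's inequality to $\xi_a^2$. With probability at least $3/4$, a block average is at least
\[
D(f)/4-C\{D(f)\tau^{2+\alpha}\}^{1/2}-C/n\ \ge\ D(f)/8-C'\tau^{2+\alpha}.
\]
By Hoeffding's inequality, the median violates this bound with probability at most $e^{-J/8}$. So with probability at least $1-1/n$,
\[
\mathcal M_a(f_a^*,f)\ge D(f)/8-C'\tau^{2+\alpha}\qquad\text{for all }f\in\mathcal F.
\]
The choice of $\tilde f_a$ then gives $\mathcal M_a(\tilde f_a,f_a^*)\ge-C'\tau^{2+\alpha}$. Since $\mathcal M_a$ is antisymmetric, $D(\tilde f_a)\le16C'\tau^{2+\alpha}$.

Fix a sample for which this holds for every $a$. Put $z=\max_a\{\xi_a+(|\tilde f_a-f_a^*|-2\tau)_+\}$, evaluated at a new $X$. Since $\pi\ge1/S$, we have $E\min(1,z)^2\lesssim\tau^{2+\alpha}$. The gap $G=g_{\tilde d(X)}(X)$ is at most $6\tau+2z$. We split $EG$ into three parts.
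\begin{itemize}
\item The event $G\le12\tau$ contributes $O(\tau^{1+\alpha})$ by (A.1).
\item If $12\tau<G\le1$, then $G\le4\min(1,z)$. So $G\le G^2/(12\tau)\lesssim\min(1,z)^2/\tau$, which contributes $O(\tau^{1+\alpha})$.
\item If $G>1\ge12\tau$, then $z\ge1/4$, which has probability $O(\tau^{2+\alpha})$. By H\"older's inequality this contributes $O(\tau^{1+\alpha})$. \qed
\end{itemize}

\subsection{Proof of Theorem \ref{main}}

\noindent\emph{Upper bounds.}
Suppose $\lambda^2\ge\lambda_0^2(m/n)^{\alpha/(2+\alpha)}$. Then $\{m/(n\lambda^2)\}^{1/2}\lesssim(m/n)^{1/(2+\alpha)}$. If $m\ge\log^2n$, Theorem \ref{strong} gives regret $O(\rho_n)$. If $m<\log^2n$, it gives the same conclusion, because $\delta\lesssim(\log n)(m/n)^{1/(2+\alpha)}\lesssim t_n$. This covers (b).

For smaller $\lambda$, use Theorem \ref{weak}. We have $R^k\asymp(\log n)^{k/2}$ and $s\le m$, so $\tau^{1+\alpha}\lesssim\rho_n(\log n)^{2/3}$. Under the additional conditions in (c), $s\log n\lesssim m$ and the second term of (\ref{tau}) dominates. This proves all the upper bounds.

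\medskip\noindent\emph{Ingredients of the lower bounds.}
We take $\Sigma=I$ and $\pi=1/M$. Put $B_0=(I_k,0)$, $U=B_0X$ and $\lambda'=\lambda/\lambda_0$. Treatments $3,\dots,M$ are copies of treatment 2. With $\Delta=Q_0(\cdot,1)-Q_0(\cdot,2)$, condition (A.1) follows from $P(|\Delta(X)|\le z)\lesssim z^\alpha$. A recommendation that disagrees with the sign of $\Delta(x)$ costs $|\Delta(x)|$. We use three ingredients.

The first is a family of response laws. Choose $y_0<\dots<y_k$ and $a_0>0$ so that the intervals $[y_j-a_0,y_j+a_0]$ lie in distinct slices. Let $B$ have orthonormal rows, and let $f:\R^k\to[-a_0/2,a_0/2]$. Given $u=BX$, draw $\iota\in\{0,\dots,k\}$ and $\varepsilon\in\{-a_0,a_0\}$ independently, with
\[
P(\iota=j)=\frac{2+\lambda'\tanh u_j}{4k}\quad(1\le j\le k),\qquad E\varepsilon=f(u).
\]
Set $Y=y_\iota+\varepsilon$, and call this the law $(B,f)$. The slice of $Y$ is determined by $\iota$, and the rows of $\Gamma$ for $\iota=1,\dots,k$ form $\lambda I_k$. So (A.4) holds. The link is $f(u)+E(y_\iota|u)$, and the second summand has bounded derivatives of all orders. All outcome probabilities are bounded below. Hence the Kullback--Leibler divergence between the laws $(B,f)$ and $(\bar B,\bar f)$ at $x$ is at most
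\begin{equation}\label{kl}
C\lambda'^2|Bx-\bar Bx|^2+C\{f(Bx)-\bar f(\bar Bx)\}^2.
\end{equation}

The second is a gap that vanishes only in the tail. Let $\varrho(u)$ be either $|u|$ or $u_1$. For small $t$, define $r$ by $P(\varrho(U)>r)=t^\alpha$. This probability is of order $r^{j-2}e^{-r^2/2}$, with $j=k$ or $j=1$ respectively. Thus $r\asymp\sqrt{\log(1/t)}$, and
\begin{equation}\label{gauss}
P(\varrho(U)>r-x)\lesssim e^{rx}t^\alpha,\qquad0\le x\le2.
\end{equation}
Fix a nondecreasing function $\Psi$ that equals $x_+^\beta$ for $x\le1/2$, is smooth on $(0,\infty)$, and is constant on $[1,\infty)$. Put $\Psi_r(u)=c_0\Psi(r-\varrho(u))$, where $c_0$ is a small constant. Then $\Psi_r\in\mathcal H(\beta,C)$. For $0\le x\le1$ we have $P(\varrho(U)>r-x)\lesssim t^\alpha+x^\beta$. This follows from (\ref{gauss}) if $x\le1/r$, and from $P(\varrho(U)>r-1)\lesssim r^{-\beta}$ otherwise. Since $\alpha\le1$,
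\begin{equation}\label{flat}
P(\Psi_r(U)\le z)\lesssim z^\alpha,\qquad z\ge t.
\end{equation}

The third extends such a bound to all $z>0$ by a small shift.

\begin{lemma}\label{shift}
Let $\alpha\le1$, and suppose that $P(|\Xi|\le z)\lesssim z^\alpha$ for $z\ge t$. For every fixed $c\in(0,1]$ there is $y\in[0,ct]$ with $P(|\Xi-y|\le z)\lesssim z^\alpha$ for all $z>0$.
\end{lemma}

\begin{proof}
For $z\ge t$, any $y\in[0,t]$ works. Let $\upsilon$ be the law of $\Xi$ restricted to $[-2t,2t]$, so that $\upsilon(\R)\lesssim t^\alpha$. The Hardy--Littlewood inequality states that the set of $y$ with $\sup_z\upsilon([y-z,y+z])/(2z)>v$ has length at most $3\upsilon(\R)/v$. Take $v=Ct^{\alpha-1}$ so large that this length is below $ct$. Some $y\in[0,ct]$ then has $P(|\Xi-y|\le z)\lesssim t^{\alpha-1}z\le z^\alpha$ for all $z<t$.
\end{proof}

\medskip\noindent\emph{The cost of the links.}
Take $t=t_n$, $h=t^{1/\beta}$ and $\varrho(u)=|u|$. The shell $r\le|u|\le r+1/r$ has probability of order $t^\alpha$. On it, $\phi\asymp t^\alpha r^{2-k}\asymp1/(nt^2h^k)$. Since $hr\to0$, the shell contains disjoint balls of radius $h$, with centers $v_i$, whose concentric balls of radius $h/2$ have total probability at least $ct^\alpha$.

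Let $\chi_0$ be smooth, with values in $[0,1]$, supported in the unit ball and equal to one on the ball of radius $1/2$. For signs $\omega_i=\pm1$ and a small constant $c_1$, put
\[
f_\omega(u)=\Psi_r(u)+c_1t\sum_i\omega_i\chi_0\big((u-v_i)/h\big).
\]
The supports are disjoint and $t=h^\beta$, so $f_\omega\in\mathcal H(\beta,C)$. Give treatment 1 the law $(B_0,f_\omega-y)$ and treatment 2 the law $(B_0,0)$. Then $\Delta=f_\omega(U)-y$.

To choose $y$, let $\Xi=f_\omega(U)$ with all $\omega_i$ equal to one independent fair sign. Since $\Psi_r$ vanishes on the shell, $|\Xi|\ge\Psi_r(U)$. By (\ref{flat}), Lemma \ref{shift} provides $y\in[0,c_1t/2]$. At each point, any $f_\omega$ agrees with one of the two functions with constant signs. So $P(|\Delta|\le z)\le2P(|\Xi-y|\le z)\lesssim z^\alpha$ for every $\omega$, and all these distributions satisfy (A.1)--(A.4).

By (\ref{kl}), changing one sign changes the law of the sample by a divergence $O(c_1^2)$. For small $c_1$, Pinsker's inequality makes the total variation distance at most $1/2$. Under independent fair signs, every estimator of $\omega_i$ then errs with probability at least $1/4$. On the ball of radius $h/2$ about $v_i$, $\Delta$ has sign $\omega_i$ and $|\Delta|\ge c_1t/2$. Integrating over these balls, as in Assouad's method \cite{AT,Tsy}, gives
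\begin{equation}\label{lowlink}
\mathcal R_n\gtrsim t_n^{1+\alpha}.
\end{equation}

\medskip\noindent\emph{The cost of the directions.}
We may assume that $m$ exceeds a large constant, since otherwise (\ref{lowlink}) already gives $\mathcal R_n\gtrsim\rho_n$. There is a set $\Omega$ of unit vectors, each with at most $s-k$ nonzero entries, all among the last $p-k$ coordinates, with pairwise distances at least $1/2$ and
\[
\log|\Omega|\gtrsim(s-k)\log\frac{e(p-k)}{s-k}\gtrsim m.
\]
This is the sparse Varshamov--Gilbert bound \cite[Lemma 4.10]{Massart} when $s-k\le(p-k)/4$. Otherwise it is the volume bound for packing one sphere.

Take $\varrho(u)=u_1$, a small $t$, and $\ell\in\{1,1/r\}$ with $\lambda'\le\ell^{\beta-1}$. These are specified below. Put $\theta=t\ell^{1-\beta}$. For small $t$ we have $\theta^2\le t$, $3\theta\le\ell$ and $\theta(r+1)\le1/2$.

Fix a smooth nondecreasing function $\chi$ that is zero on $(-\infty,-2]$, has slope one on $[-1,2]$, and is constant on $[3,\infty)$. Put $f(u_1)=c_0\ell^\beta\chi((u_1-r)/\ell)$, which lies in $\mathcal H(\beta,C)$ as a function of $u$. For $\omega\in\Omega$, let $B_\omega$ be $B_0$ with its first feature replaced by
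\[
U_1^\omega=\sqrt{1-\theta^2}\,U_1+\theta\,\omega^\top X.
\]
Give treatment 1 the law $(B_0,f+\Psi_r-y)$ and treatment 2 the law $(B_\omega,f)$. Then $\Delta_\omega=\Xi_\omega-y$, where
\[
\Xi_\omega=\Psi_r(U)+F(U_1)-F(U_1^\omega),\qquad F(x)=f(x)+\frac{(y_1-y_0)\lambda'}{4k}\tanh x.
\]
We have $0\le F'\lesssim\ell^{\beta-1}$ everywhere, and $F'\ge c_0\ell^{\beta-1}$ on $[r-\ell,r+2\ell]$.

We first check the margin condition. The variable $N=\omega^\top X$ is standard normal and independent of $U$, and $|F(U_1)-F(U_1^\omega)|\lesssim t(|N|+\theta|U_1|)$. For $z\ge t$, applying (\ref{flat}) conditionally on $N$ gives
\[
P(|\Xi_\omega|\le z)\le P(\theta|U_1|>1)+P\big(\Psi_r(U)\le Cz(1+|N|)\big)\lesssim\theta^2+z^\alpha\lesssim z^\alpha.
\]
The law of $\Xi_\omega$ does not depend on $\omega$. So Lemma \ref{shift} gives one $y\in[0,c_0t/2]$ for which (A.1)--(A.4) hold for all $\omega$.

Next we separate the hypotheses. For $\omega\ne\omega'$, consider the event
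\[
U_1\in[r,r+\ell],\qquad\omega^\top X\in[1,2],\qquad\omega'^\top X\in[-2,-1].
\]
It has probability at least $ct^\alpha$, because $\ell\ge1/r$ and $\omega^\top\omega'\le7/8$. On it, $U_1^\omega-U_1\in[\theta/2,2\theta]$ and $U_1^{\omega'}-U_1\in[-3\theta,-\theta]$. Hence $\Delta_\omega\le-c_0t/2$ and $\Delta_{\omega'}\ge c_0t/2$. So the regrets of any rule under $\omega$ and $\omega'$ add up to at least $ct^{1+\alpha}$.

Finally we bound the divergence. The path $U_1\cos x+N\sin x$, $0\le x\le\arcsin\theta$, joins $U_1$ to $U_1^\omega$. At each $x$, its position and velocity are independent standard normal variables. The Cauchy--Schwarz inequality and (\ref{gauss}) give
\[
E\{f(U_1^\omega)-f(U_1)\}^2\lesssim\theta^2Ef'(U_1)^2\lesssim t^2P(U_1>r-2\ell)\lesssim t^{2+\alpha}e^{2r\ell}.
\]
By (\ref{kl}), the divergence between any two of the sample laws is at most a constant times
\begin{equation}\label{info}
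n\lambda'^2t^2\ell^{2-2\beta}+nt^{2+\alpha}e^{2r\ell}.
\end{equation}
Fano's inequality \cite{Tsy} states that if all pairwise divergences are at most $\mathcal K$, every estimator of $\omega$ has average error probability at least $1-(\mathcal K+\log2)/\log|\Omega|$. Apply it to the $\omega$ under which a given rule has the smallest regret. It follows that $\mathcal R_n\gtrsim t^{1+\alpha}$ whenever (\ref{info}) is at most a sufficiently small multiple of $m$.

It remains to choose $t$ and $\ell$. In each case $c_2$ is a small constant, and $n/m$ is then taken large.

\emph{Case 1: $\lambda'^2\ge(m/n)^\kappa$ with $\kappa<\alpha/(2+\alpha)$.} Take $\ell=1$ and $t=c_2\sqrt{m/n}/\lambda'$, so that $t\le c_2(m/n)^{(1-\kappa)/2}$. The first term of (\ref{info}) is $c_2^2m$. Since $2/(1-\kappa)<2+\alpha$ and $r\lesssim\sqrt{\log(1/t)}$, the second is at most $Cnt^{2/(1-\kappa)}\le Cc_2^2m$. Together with (\ref{lowlink}), this proves the lower bound in (b).

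\emph{Case 2: $\lambda'^2\le(m/n)^\kappa$ with $\kappa>0$.} Take $\ell=1/r$ and
\[
t=c_2\min\Big\{\frac{\sqrt{m/n}}{\lambda'\{\log(n/m)\}^{(\beta-1)/2}},\ \Big(\frac mn\Big)^{\frac1{2+\alpha}}\Big\}.
\]
Then $r\asymp\sqrt{\log(n/m)}$, so $\lambda'\le\ell^{\beta-1}$ for large $n/m$. Both terms of (\ref{info}) are at most $Cc_2^2m$. If $\kappa>\alpha/(2+\alpha)$, the minimum is its second entry for large $n/m$. Together with (\ref{lowlink}), this proves the lower bound in (c).

For (a), take $\kappa=\alpha/(4+2\alpha)$ and use whichever case applies. The loss relative to $\rho_n$ is at most a constant times $(\log n)^{(\beta-1)(1+\alpha)/2}\le(\log n)^{\beta-1}$. \qed

\end{document}
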